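# Worst-case spectral inconsistency of penalised Gaussian likelihood in sparse approximate factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a sparse idiosyncratic covariance matrix by Gaussian quasi-likelihood with a Lasso, SCAD or MCP penalty. The data are $n$ i.i.d. sub-Gaussian vectors of dimension $p$, with a fixed number of pervasive factors, possibly none. For each $\kappa\in(0,1/2)$ we construct a covariance matrix on which, with high probability, every stationary point has spectral norm error at least of order $\min\{1,\gamma p^{1/2-\kappa}\}$. Its condition number and its number of non-zero entries per row are bounded independently of $p$. The bound holds simultaneously for all tuning parameters $\gamma$ between a large multiple of $\sqrt{\log p/n}+1/p$ and a small constant. It covers joint estimation, and two-step estimation with a well-conditioned first step, provided the fitted loadings are pervasive. The method can therefore be inconsistent once $p^{1-2\kappa}\ge n$, although thresholding remains consistent. We match the exponent $1/2$ with an upper bound for a class of regular stationary points. The construction gives the same lower bound for the graphical Lasso.

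## 1. Introduction

In the approximate factor model of [7], the covariance matrix of the observations is $\Lambda\Lambda'+\Psi$, and the idiosyncratic part $\Psi$ need not be diagonal. When $\Psi$ is sparse, there are two standard ways to estimate it.

The first is penalised least squares, which amounts to thresholding. Suppose that each row has a bounded number of non-zero entries. Without factors, the spectral norm error of thresholding is of order $\sqrt{\log p/n}$ [3, 18], which is the minimax rate [6]. With pervasive factors, [9] obtained the rate $\sqrt{\log p/n}+p^{-1/2}$.

The second is penalised Gaussian likelihood [4, 10], which is attractive because of its efficiency in fixed dimension. Its high-dimensional theory is weaker. In [10], a Frobenius bound is proved for a local minimiser when the number of non-zero entries, and hence $p$, is smaller than $n$. The joint estimator of $(\Lambda,\Psi)$ in [2] is consistent for $p\gg n$, but in the Frobenius norm divided by $\sqrt p$.

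Poignard and Terada [15] compared the two losses within a two-step procedure, using the framework of [12, 13] for non-convex penalties. They restrict the Gaussian loss to the region where $2\hat S-\Lambda\Lambda'-\Psi$ is positive definite, $\hat S$ being the sample covariance matrix. The loss is convex there [21], but the region is empty when $p>n$. Their conditions for support recovery are also much stronger for the Gaussian loss than for least squares.

This leaves a basic question. Is the gap between the two losses due to the proofs, or does penalised likelihood fail when $p$ exceeds $n$? The spectral norm is the natural criterion, since it controls eigenvalues, inverses and the risks of diversified portfolios.

We show that the gap is real. For sub-Gaussian data, pervasive factors and tuning parameters $\gamma$ in the range stated in the abstract, our contributions are as follows.

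- Stationary points that have bounded absolute row sums, together with their inverses, have entrywise error $O(\gamma)$. If the penalty is not too concave, their Frobenius error is $O(\gamma\sqrt p)$ under bounded row sparsity. No condition $p<n$ is needed (Theorem 3.1).
- In the worst case, the spectral error is almost as large as this Frobenius bound. There is a well-conditioned matrix with bounded row sparsity on which **every** stationary point has spectral error at least $c\min\{1,\gamma p^{1/2-\kappa}\}$ (Theorem 4.1).

The second statement is the main result. Without factors and with $p\le n$, the sample covariance matrix has spectral error of order $\sqrt{p/n}$. On our example, penalised likelihood improves on this by a factor of at most order $p^\kappa$, even for Gaussian data.

The cause is a cascade of false discoveries. The Gaussian loss couples the entries of $\Psi$, so shrinking some entries can force another to become non-zero. That entry is shrunk in turn and forces others. We arrange for this process to turn a sparse set of true entries into a dense block of false ones.

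For penalised precision matrix estimation, false selections are known to occur in fixed dimension [14]. A bounded number of false entries of size $\gamma$, however, does not affect the rate. To our knowledge, it was not known that they can destroy spectral consistency under bounded row sparsity and bounded conditioning. Two ideas are borrowed. The upper bound uses the basic inequality for stationary points of [12]. The use of Brouwer's theorem to solve optimality conditions comes from [16], where it certifies the correct support. Here it certifies a wrong one.

Section 2 describes the framework, Section 3 gives the error bounds and Section 4 contains the main result and its construction. Section 5 treats risk management and precision matrices, and Section 6 discusses limitations. Proofs are in Appendix A.

**Notations.** For a matrix $A$, $\|A\|_s$ and $\|A\|_F$ are the spectral and Frobenius norms, and $\|A\|_\infty$ is the largest absolute row sum. We put $\|A\|_{\max}=\max|A_{ij}|$, $\|A\|_1=\sum|A_{ij}|$ and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The matrix $A_{\mathcal S}$ agrees with $A$ on the index set $\mathcal S$ and vanishes elsewhere. We write $[b]=\{1,\dots,b\}$ and

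$$\tau=\sqrt{\log p/n},\qquad \omega=\tau+1/p .$$

## 2. Framework

We observe
$$X_i=\Lambda_0F_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
and put $\hat S=n^{-1}\sum_iX_iX_i'$. The number $m\ge0$ of factors is fixed. When $m=0$, all conditions on loadings are void.

**Assumption 1.** The pairs $(F_i,\varepsilon_i)$ are i.i.d. and centred, with $E[F_iF_i']=I_m$, $E[F_i\varepsilon_i']=0$ and $E[\varepsilon_i\varepsilon_i']=\Psi_0$. The vectors $F_i$ and $\Psi_0^{-1/2}\varepsilon_i$ have sub-Gaussian norm at most $K$ in every unit direction.

**Assumption 2.** The matrix $\Psi_0$ belongs to
$$\Gamma(M)=\{\Psi\succ0:\ \|\Psi\|_\infty\le M,\ \|\Psi^{-1}\|_\infty\le M\}.$$

We denote its support by $\mathcal A$ and put $k_0=|\mathcal A|$. Let $\mathcal U(d,M)$ be the set of matrices in $\Gamma(M)$ with at most $d$ non-zero entries per row. Their eigenvalues lie in $[1/M,M]$.

A $p\times m$ matrix $\Lambda$ is called *pervasive* if the eigenvalues of $\Lambda'\Lambda/p$ lie in $[1/K,K]$.

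**Assumption 3.** $\Lambda_0$ is pervasive and $\|\Lambda_0\|_{\max}\le K$.

With $\Sigma=\Lambda\Lambda'+\Psi$, the criterion is $G(\Lambda;\Psi)+\mathrm{Pen}(\Psi)$, where
$$G(\Lambda;\Psi)=\log|\Sigma|+\operatorname{tr}(\hat S\Sigma^{-1}),\qquad \mathrm{Pen}(\Psi)=\sum_{i,j}\nu_{ij}\,\mathrm{pen}(\gamma,\Psi_{ij}).\tag{2.1}$$
In [15] the loss is divided by $2p$, which only rescales the penalty.

**Assumption 4.** The function $\mathrm{pen}(\gamma,\cdot)$ is even and $\gamma$-Lipschitz, with right derivative $\gamma$ at zero. The function $\theta\mapsto\mathrm{pen}(\gamma,\theta)+\mu\theta^2/2$ is convex. The weights $\nu_{ij}=\nu_{ji}$ lie in $[0,1]$ and equal one whenever $|\Psi_{0,ij}|\le16\gamma$.

All $\mu$-amenable penalties of [13, 15] qualify. They include the Lasso ($\mu=0$), the SCAD of [8] ($\mu=1/(b_{\rm scad}-1)$) and the MCP of [20] ($\mu=1/b_{\rm mcp}$). The main case is $\nu_{ij}\equiv1$. For small $\gamma$, the weights also allow an unpenalised diagonal, or an oracle that removes the penalty from all large entries.

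Any $\xi\in\partial\,\mathrm{pen}(\gamma,\theta)$ and $\bar\xi\in\partial\,\mathrm{pen}(\gamma,\bar\theta)$ satisfy
$$|\xi|\le\gamma,\qquad \xi\theta\ge\gamma|\theta|-\mu\theta^2,\qquad(\xi-\bar\xi)(\theta-\bar\theta)\ge-\mu(\theta-\bar\theta)^2,\tag{2.2}$$
and $\partial\,\mathrm{pen}(\gamma,0)=[-\gamma,\gamma]$.

**Assumption 5.** The first step estimator $\tilde\Lambda$ is pervasive. For some symmetric $\tilde\Psi$ with eigenvalues in $[1/K,K]$, it solves $\nabla_\Lambda G(\tilde\Lambda;\tilde\Psi)=0$, that is,
$$\hat S\tilde\Psi^{-1}\tilde\Lambda=\tilde\Lambda(I_m+\tilde\Lambda'\tilde\Psi^{-1}\tilde\Lambda).\tag{2.3}$$

A diagonal $\tilde\Psi$ corresponds to an interior solution of the first step in [1, 15]. The choice $\tilde\Psi=I$ gives rescaled principal components.

Given $\tilde\Lambda$, put $\Sigma=\tilde\Lambda\tilde\Lambda'+\Psi$ and
$$g(\Psi)=\nabla_\Psi G(\tilde\Lambda;\Psi)=\Sigma^{-1}(\Sigma-\hat S)\Sigma^{-1}.$$
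A *stationary point* is a matrix $\hat\Psi\succ0$ such that $g(\hat\Psi)+\xi=0$ for some $\xi\in\partial\mathrm{Pen}(\hat\Psi)$. A *joint stationary point* $(\hat\Lambda,\hat\Psi)$ is stationary in both arguments, so it also satisfies (2.3) with $(\tilde\Lambda,\tilde\Psi)=(\hat\Lambda,\hat\Psi)$.

## 3. Error bounds

**Theorem 3.1.** *Under Assumptions 1–3, there are $c,C>0$, depending only on $(K,M,m)$, such that for $p\ge C$ the following holds with probability at least $1-C/p$. For all $\gamma\in[C\omega,c]$, and all penalties and first steps satisfying Assumptions 4 and 5, every stationary point $\hat\Psi\in\Gamma(M)$ satisfies*
$$\|\hat\Psi-\Psi_0\|_{\max}\le2M^2\gamma .$$
*If in addition $\mu\|\hat\Psi\|_s^2\le1/2$, then*
$$\|\hat\Psi-\Psi_0\|_F\le3M^2\gamma\sqrt{k_0},\qquad\|\hat\Psi-\Psi_0\|_1\le12M^2\gamma k_0 .$$

**Remark.**

(i) The theorem needs neither incoherence nor convexity of the loss, and $\log p$ may be a small multiple of $n$. It does not assert that $\Gamma(M)$ contains a stationary point.

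(ii) For $\Psi_0\in\mathcal U(d,M)$, the Frobenius bound gives
$$\|\hat\Psi-\Psi_0\|_s\le\min\{2M,\ 3M^2\gamma\sqrt{dp}\}.\tag{3.1}$$
One might expect the factor $\sqrt p$ to be removable. The next section shows that its exponent cannot be lowered.

## 4. False discoveries and the spectral norm

**Theorem 4.1.** *Fix $\kappa\in(0,1/2)$, $\mu\ge0$, $m\ge0$ and $K\ge1$. There are $d,M$, depending only on $(\kappa,\mu)$, and $c,C>0$, depending only on $(\kappa,\mu,m,K)$, such that for every $p\ge C$ some $\Psi_0\in\mathcal U(d,M)$ has the following property.*

*Take any $n$ and any model satisfying Assumptions 1 and 3 with this $\Psi_0$. With probability at least $1-C/p$, statements (i) and (ii) hold simultaneously for all $\gamma\in[C\omega,c]$, and all penalties and first steps satisfying Assumptions 4 and 5.*

*(i) Every stationary point satisfies*
$$\|\hat\Psi-\Psi_0\|_s\ \ge\ c\min\{1,\ \gamma p^{1/2-\kappa}\}.\tag{4.1}$$
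*So does every joint stationary point $(\hat\Lambda,\hat\Psi)$ with pervasive $\hat\Lambda$.*

*(ii) The second step criterion has a strict local minimiser $\Psi^\star\in\Gamma(M)$ with $\mu\|\Psi^\star\|_s^2\le1/2$. There are disjoint sets $I_1,I_2\subset[p]$ with*
$$|I_1|=|I_2|\ge c\min\{1/\gamma,\ p^{1/2-\kappa}\}$$
*such that $\Psi_{0,ij}=0$ and $\Psi^\star_{ij}\ge c\gamma$ for all $(i,j)\in I_1\times I_2$.*

**Remark.**

(i) If $p^{1-2\kappa}\ge n$, the right side of (4.1) is a positive constant. No selection rule among stationary points is then consistent. The matrix $\Psi_0$ depends on neither $n$ nor $\gamma$, so a data-driven choice of $\gamma$ in the stated range does not help.

(ii) Part (i) is not restricted to $\Gamma(M)$. Part (ii) exhibits a stationary point to which Theorem 3.1 applies, so (3.1) is sharp up to the factor $p^\kappa$.

(iii) The matrix $\Psi_0$ has some entries of order $\gamma$. The theorem therefore does not conflict with oracle results for the SCAD and MCP under a minimum signal condition.

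### 4.1. The construction

Fix
$$\delta=\frac1{60},\qquad w=\frac1{2000},\qquad B=\frac3{w^2},\qquad x=\binom21,\qquad y=\binom1{-2},$$
and an integer $b\ge B^{1/\kappa}$. What matters about $x$ and $y$ is that $y'x=0$ while $y'\operatorname{sign}(x)=-1$.

**Cascades.** A cascade of height $H$ is a collection of *units*, each consisting of two coordinates. Consider the labels $(u,v,z)\in[b]^H\times[b]^H\times[B]^H$, and write $u_{>h}$ for the word $u$ with its first $h$ letters deleted. For $0\le h\le H$:

- the *left units* of height $h$ are the triples $(u,v_{>h},z_{>h})$;
- the *right units* of height $h$ are the triples $(u_{>h},v,z_{>h})$.

Left and right units are regarded as distinct. For $h<H$, the *parent* of a unit is the unit on the same side obtained by deleting one more letter from each of its two shortened words. A unit of positive height thus has $bB$ children.

A left unit and a right unit of equal height are *partners* if they come from a common label. This relation has four properties.

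- **(P1)** Parents of partners are partners.
- **(P2)** A unit has at most one partner among the children of any given unit.
- **(P3)** If $U,V$ are partners of positive height, exactly $B$ pairs (child of $U$, child of $V$) are partners.
- **(P4)** A unit of height $h$ has $b^h$ partners. At height $H$, each of the $b^H$ left units is a partner of each of the $b^H$ right units.

Indeed, partnership at height $h$ means agreement of all letters after position $h$, which gives (P1) and (P4). A child of a left unit of height $h+1$ is specified by $(v_{h+1},z_{h+1})$, and a child of a right unit by $(u_{h+1},z_{h+1})$. Partnership of two such children determines $v_{h+1}$ and $u_{h+1}$, and requires their two letters $z_{h+1}$ to agree. This gives (P2) and (P3).

A cascade has at most $8(b^2B)^H$ coordinates.

**The matrix $\Psi_0$.** Let $a>0$ be a small constant, chosen in the Appendix, and let $J=\lceil\log_2p\rceil$. For $j\in[J]$, put $t_j=a2^{-j}$ and let $H_j$ be the largest integer $H\ge0$ such that
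$$b^Ht_j\le a,\qquad 8(b^2B)^H\le p/J.\tag{4.2}$$
Place disjoint cascades of heights $H_1,\dots,H_J$ in $[p]$. Each unused coordinate is an isolated unit of height zero.

Define $W$ and $T$ by blocks:
$$W_{UV}=w\,xy'\quad\text{if $U$ is the parent of $V$},$$
$$T_{UV}=t_j\,xx'\quad\text{if $U,V$ are partners of height $0$ in cascade $j$},$$
all other blocks being zero. Since $y'x=0$, we have $W^2=0$ and $WT=0$. Set
$$\Phi=(I+W)(I+W)',\qquad\Psi_0=\Phi+T.\tag{4.3}$$

Then $\Phi^{-1}=(I-W)'(I-W)$. Hence $\Phi\in\Gamma(M_0)$ for some $M_0$ depending only on $b$. The only non-zero blocks of $\Phi$ are diagonal blocks and parent–child blocks. Since $\|T\|_\infty\le3a$, for small $a$ we have $\Psi_0\in\mathcal U(d,2M_0)$ with $d=2bB+6$.

This matrix proves the theorem when
$$\mu\le\mu_0:=\min\{\delta/18,\ 1/(8M_0^2)\}.$$
A constant multiple of it handles larger $\mu$.

The mechanism is as follows. Because $y'x=0$, linear effects die out after one generation, so $\Psi_0$ stays sparse and well conditioned. The penalty, however, responds to signs, and $y'\operatorname{sign}(x)\ne0$. Its effect passes from each generation of partners to the next, up to the complete bipartite block at the top.

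## 5. Applications

### 5.1. Risk management

Consider the equally weighted portfolios on the sets $I_1$ and $I_2$ of Theorem 4.1. Their idiosyncratic returns are uncorrelated. Under $\Psi^\star$, their covariance is at least $c\gamma$ and each variance is at most $M/|I_1|$. Their fitted idiosyncratic correlation is therefore at least
$$c^2M^{-1}\min\{1,\gamma p^{1/2-\kappa}\},$$
although every entry of $\Psi_0$ is estimated within $O(\gamma)$.

Theorem 3.1 supplies a remedy for stationary points in $\Gamma(M)$. Set to zero all entries of $\hat\Psi$ of absolute value at most $2M^2\gamma$. This removes every false entry and leaves an error of at most $4M^2\gamma$ on the others. On $\mathcal U(d,M)$, the spectral error then falls to at most $4dM^2\gamma$.

### 5.2. Precision matrix

The construction also applies when the penalty is placed on the inverse covariance matrix. Let $\hat\Theta$ be the graphical Lasso, that is, the minimiser over $\Theta\succ0$ of
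$$\operatorname{tr}(\hat S\Theta)-\log|\Theta|+\gamma\sum_{i,j}|\Theta_{ij}|,$$
with or without the diagonal terms in the penalty.

**Corollary 5.1.** *Fix $\kappa\in(0,1/2)$ and $K\ge1$. There are constants $d,M,c,C$ such that for every $p\ge C$ some $\Theta_0\in\mathcal U(d,M)$ has the following property. If Assumption 1 holds with $m=0$ and covariance matrix $\Theta_0^{-1}$, then with probability at least $1-C/p$,*
$$\|\hat\Theta-\Theta_0\|_s\ge c\min\{1,\gamma p^{1/2-\kappa}\}\qquad\text{for all }\gamma\in[C\omega,c].$$

On this class, the estimator of [5] has spectral error $O(\tau)$. The graphical Lasso attains that rate under the additional conditions of [16], which include incoherence. Corollary 5.1 shows that some such condition is needed. Without one, the spectral bound inherited from the Frobenius rate of [17] has the correct exponent of $p$.

## 6. Discussion

The comparison of the two losses begun in [15] has a definite answer in the spectral norm. On well-conditioned matrices with bounded row sparsity, thresholding is consistent whenever $p\to\infty$ and $\log p=o(n)$. With the penalties and tuning range considered here, the Gaussian loss can fail once $p$ exceeds $n$ by an arbitrarily small power.

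This is a worst-case asymptotic result. The constants are very large and have not been optimised, and we make no claim about typical data sets. Tuning parameters below $C\omega$ are not covered. Neither are the adaptive Lasso, which is among the penalties used in [2], and criteria applied to standardised variables. It would be useful to know whether these variants admit similar cascades.

## Appendix A: Technical appendix

The constants implied by $\lesssim$, and those written $C'$, may depend on $(K,M,m,b)$. They do not depend on $(a,n,p,\gamma)$. We first choose $a$ small, then $c$ small and $C$ large. Put $\rho=\tau+p^{-1/2}$. This quantity is small whenever $p\ge C$ and $[C\omega,c]$ is non-empty.

### A.1. Intermediary results

The first lemma contains all the probability that we need. It also removes the effect of the factors.

**Lemma A.1.** *Under Assumptions 1–3, for small $\rho$, the following holds with probability at least $1-C'/p$. For every $\tilde\Lambda$ satisfying Assumption 5 and every $\Psi\in\Gamma(M)$, with $\Sigma=\tilde\Lambda\tilde\Lambda'+\Psi$,*
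$$\|\tilde\Lambda\|_{\max}\lesssim1,\qquad\|\Sigma^{-1}\tilde\Lambda\|_{\max}\lesssim1/p,\tag{A.1}$$
$$\|g(\Psi)-\Psi^{-1}(\Psi-\Psi_0)\Psi^{-1}\|_{\max}\lesssim\omega,\tag{A.2}$$
*and, for all $u\in\mathbb R^p$,*
$$u'\Sigma^{-1}\hat S\Sigma^{-1}u\ge0.9\,u'\Sigma^{-1}\Psi_0\Sigma^{-1}u-C'\rho\|u\|_1\|u\|_2.\tag{A.3}$$

*Proof.* Write the $n\times p$ data matrix as $X=F\Lambda_0'+E$.

*Step 1: concentration.* By Bernstein's inequality [19] and a union bound, with the stated probability,
$$\|E'E/n-\Psi_0\|_{\max}+\|E'F/n\|_{\max}+\|F'F/n-I_m\|_{\max}\lesssim\tau .$$

We also use the matrix deviation inequality of [11]. Let $A$ have $n$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $\mathcal V$ be a subset of the unit sphere. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal V}\big|\|Av\|_2-\sqrt n\big|\lesssim\mathbb E\sup_{v\in\mathcal V}\zeta'v+t,\qquad\zeta\sim N(0,I_p).$$
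Take $A=E\Psi_0^{-1/2}$ and $t=\sqrt{\log p}$. The whole sphere gives $\|E\|_s\lesssim\sqrt n+\sqrt p$.

Next, the set of unit vectors $\Psi_0^{1/2}v$ with $\|v\|_1\le c_0/\tau$ has Gaussian width $\lesssim c_0\sqrt n$. Taking $c_0$ small gives
$$n^{-1/2}\|Ev\|_2\ge0.95\|\Psi_0^{1/2}v\|_2-c_0^{-1}\tau\|v\|_1\quad\text{for all }v.\tag{A.4}$$
Here we used homogeneity, and the fact that the right side is negative when $\|v\|_1>(c_0/\tau)\|\Psi_0^{1/2}v\|_2$. The rest of the proof is deterministic.

*Step 2: the loadings.* Put $Q=\tilde\Psi^{-1}\tilde\Lambda(I_m+\tilde\Lambda'\tilde\Psi^{-1}\tilde\Lambda)^{-1}$, so that $\|Q\|_s\lesssim p^{-1/2}$. By (2.3),
$$\tilde\Lambda=\hat SQ=\Lambda_0L+\frac{E'F}{n}\Lambda_0'Q+\frac{E'EQ}{n},\qquad L=\frac{F'XQ}{n}.$$
We have $\|L\|_s\lesssim1$, and the second term has entries $\lesssim\tau$. The columns of $E$ have length $\lesssim\sqrt n$, so the third term has entries $\lesssim(\sqrt n+\sqrt p)/\sqrt{np}\lesssim\rho$.

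Thus $\|\tilde\Lambda-\Lambda_0L\|_{\max}\lesssim\rho$ and $\|\tilde\Lambda\|_{\max}\lesssim1$. Since $\tilde\Lambda$ is pervasive and $\rho$ is small, we also have $\|L^{-1}\|_s\lesssim1$.

*Step 3: the gradient.* The Woodbury identity gives
$$\Sigma^{-1}\tilde\Lambda=\Psi^{-1}\tilde\Lambda(I_m+\tilde\Lambda'\Psi^{-1}\tilde\Lambda)^{-1},\qquad\Sigma^{-1}=\Psi^{-1}-\Sigma^{-1}\tilde\Lambda\tilde\Lambda'\Psi^{-1}.$$
This proves (A.1). Together with Step 2, it also gives
$$\|\Sigma^{-1}-\Psi^{-1}\|_{\max}\lesssim1/p,\qquad\|\Sigma^{-1}\|_\infty\lesssim1,\qquad\|\Sigma^{-1}\Lambda_0\|_{\max}\lesssim\rho .$$
Expanding $\hat S=X'X/n$, we obtain
$$\|\Sigma^{-1}(\hat S-\tilde\Lambda\tilde\Lambda'-\Psi_0)\Sigma^{-1}\|_{\max}\lesssim\rho^2+\rho\tau+\tau+p^{-2}\lesssim\omega .$$
So $g(\Psi)$ equals $\Sigma^{-1}(\Psi-\Psi_0)\Sigma^{-1}$ up to entries of order $\omega$. Since $\|\Psi-\Psi_0\|_\infty\le2M$, replacing $\Sigma^{-1}$ by $\Psi^{-1}$ changes the entries by $O(1/p)$. This proves (A.2).

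Finally, (A.4) and the bound on $\Sigma^{-1}\Lambda_0$ give
$$n^{-1/2}\|X\Sigma^{-1}u\|_2\ge0.95\|\Psi_0^{1/2}\Sigma^{-1}u\|_2-C'\rho\|u\|_1 .$$
Inequality (A.3) follows from $(\alpha-\beta)_+^2\ge\alpha^2-2\alpha\beta$, valid for $\alpha,\beta\ge0$. ∎

In the next three lemmas, $\Psi_0$ is given by (4.3), $M=2M_0$, $\mu\le\mu_0$ and $\gamma\in[C\omega,c]$, with $c\le a/(4b)$.

Call two units *linked* if they are equal, are parent and child, or are partners. Let $\mathcal S$ consist of the entries of all linked blocks, except the partner blocks of cascades with $t_j\le\gamma/10$. Outside $\mathcal S$ we have $\Phi_{ij}=0$ and $\nu_{ij}=1$.

Let $k$ be the largest number of entries of $\mathcal S$ in a row. By (P4) and (4.2),
$$\gamma k\lesssim\eta,\qquad\text{where }\ \eta=\min\{a,\ \gamma\sqrt{p/J}\}.\tag{A.5}$$

The next lemma solves a linearised form of the optimality conditions, with an arbitrary small perturbation $Z$.

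**Lemma A.2.** *Let $Z$ be symmetric with $\|Z\|_{\max}\le\delta\gamma$. The system*
$$(I-W)(\Psi-\Psi_0)(I-W)'+\xi=Z,\qquad\xi\in\partial\mathrm{Pen}(\Psi),\tag{A.6}$$
*has a unique solution $(\Psi,\xi)$. It is symmetric and continuous in $Z$. Moreover:*

*(a) outside $\mathcal S$, $\Psi_{ij}=0$ and $|\xi_{ij}|\le\gamma/2$;*

*(b) if $t_j\in[2\gamma,4\gamma]$, all entries of $\Psi$ in the partner blocks of cascade $j$ are at least $\gamma/2$.*

*Proof.* Put $Y=\Psi-\Phi$. Since $WT=0$, the equation in (A.6) reads
$$Y+\xi=WY+YW'-WYW'+T+Z.\tag{A.7}$$
Let $U^-$ and $V^-$ range over the children of $U$ and $V$. Then
$$(YW')_{UV}=w\sum_{V^-}Y_{UV^-}\,yx',\qquad(WYW')_{UV}=w^2\sum_{U^-,V^-}(y'Y_{U^-V^-}y)\,xx',$$
and similarly for $WY$. Hence block $(U,V)$ on the right of (A.7) involves only blocks of $Y$ with a smaller sum of heights.

Given its right side, each entry of (A.7) is the optimality condition of a scalar problem that is strongly convex, since $\mu<1$. Its solution is unique and Lipschitz in the right side. Existence, uniqueness and continuity follow by induction on the sum of heights. Symmetry follows from uniqueness.

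We prove two claims together by the same induction.

*Claim 1. If $U,V$ are not linked, then $Y_{UV}=0$ and $\|\xi_{UV}\|_{\max}\le\gamma/2$.*

*Claim 2. If $V$ is the parent or a partner of $U$, then $\|Y_{UV}y\|_{\max}\le3(1+\delta)\gamma$.*

For Claim 2, no child of $U$ is linked to $V$, so $(WY)_{UV}=0$ by Claim 1. Multiply block $(U,V)$ of (A.7) on the right by $y$. Since $x'y=0$, the terms $YW'$, $WYW'$ and $T$ disappear. This leaves $Y_{UV}y=(Z-\xi)_{UV}y$, and $\|y\|_1=3$.

For Claim 1, note that if $U^-$ and $V^-$ are linked, then so are $U$ and $V$. For partners this is (P1), and the other cases are immediate. Hence $(WYW')_{UV}=0$.

A child $V^-$ can be linked to $U$ only by being its parent or its partner. The first case requires $U$ and $V$ to be on the same side, and the second requires opposite sides. By (P2), there is therefore at most one such child. Claim 2 gives
$$\|(YW')_{UV}\|_{\max}\le6w(1+\delta)\gamma\le7w\gamma .$$
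By symmetry, the same bound holds for $WY$. The right side of (A.7) thus has entries at most $(14w+\delta)\gamma\le\gamma/2$ in absolute value. As $\Phi_{UV}=0$ and $\partial\,\mathrm{pen}(\gamma,0)=[-\gamma,\gamma]$, the solution is $Y_{UV}=0$, with $\xi_{UV}$ equal to the right side. This completes the induction.

Now let $U,V$ be partners in cascade $j$, so that $\Psi_{UV}=Y_{UV}$. By Claim 1, $(WY)_{UV}=(YW')_{UV}=0$. Therefore
$$Y_{UV}+\xi_{UV}=t_{UV}\,xx'+Z_{UV},\tag{A.8}$$
where $t_{UV}=t_j$ at height zero. At positive height,
$$t_{UV}=-w^2\sum y'Y_{U^-V^-}y=w^2\sum y'(\xi-Z)_{U^-V^-}\,y.\tag{A.9}$$
The sums run over the $B$ partner pairs in (P3). The second equality uses (A.8) for those pairs and $y'x=0$.

Suppose that $t_j\le\gamma/10$. At height zero, the right side of (A.8) has entries at most $(0.4+\delta)\gamma\le\gamma/2$ in absolute value, so $Y_{UV}=0$. By (A.9), $t_{UV}=0$ and $Y_{UV}=0$ at all greater heights. In each case $\|\xi_{UV}\|_{\max}\le\gamma/2$. With Claim 1, this proves (a).

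For (b), suppose that $t_{UV}\in[2\gamma,4\gamma]$. The entries of $xx'$ lie in $[1,4]$ and $|\xi_{il}|\le\gamma$. By (A.8), the entries of $Y_{UV}$ lie in $[(1-\delta)\gamma,18\gamma]$. The weights on this block equal one, because the entries of $\Psi_0$ there are at most $4t_j\le16\gamma$. By (2.2) and $18\mu\le\delta$, the entries of $\xi_{UV}$ lie in $[(1-\delta)\gamma,\gamma]$.

The entries of $y$ sum to $-1$ and $\|y\|_1^2=9$. Consequently
$$|y'(\xi-Z)_{UV}\,y-\gamma|\le18\delta\gamma=0.3\gamma .$$
Since $w^2B=3$, equation (A.9) puts the coefficients at the next height in $[2.1\gamma,3.9\gamma]$. Induction on the height proves (b). ∎

We now choose $Z$ so that the solution of (A.6) satisfies the exact optimality conditions.

**Lemma A.3.** *Let $g$ be a continuous map from $\Gamma(2M_0)$ to symmetric matrices. Suppose that $r(\Psi)=g(\Psi)-\Phi^{-1}(\Psi-\Psi_0)\Phi^{-1}$ satisfies*
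$$\|r(\Psi)\|_{\max}\lesssim\omega+(a+\|\Psi-\Phi\|_\infty)\|\Psi-\Psi_0\|_{\max}.\tag{A.10}$$
*Then there are $\Psi^\star\in\Gamma(2M_0)$ and $\xi^\star\in\partial\mathrm{Pen}(\Psi^\star)$ with $g(\Psi^\star)+\xi^\star=0$. They satisfy (a) and (b) of Lemma A.2, and $\|\Psi^\star-\Psi_0\|_\infty\le C_0\eta$, where $C_0$ depends only on $b$.*

*Proof.* For $Z$ as in Lemma A.2, the solution of (A.6) satisfies
$$\Psi-\Psi_0=(I+W)(Z-\xi)(I+W)'.$$
Hence $\|\Psi-\Psi_0\|_{\max}\lesssim\gamma$. This difference has at most $k+d$ non-zero entries per row, so (A.5) gives $\|\Psi-\Psi_0\|_\infty\le C_0\eta$.

In particular $\|\Psi-\Phi\|_\infty\lesssim a$. For small $a$, a Neumann series shows that $\Psi\in\Gamma(2M_0)$. For small $a$ and large $C$, (A.10) gives $\|r(\Psi)\|_{\max}\le\delta\gamma/4$.

Define the continuous map
$$\mathcal T(Z)=\xi-(I+W)'\{\xi+r(\Psi)\}(I+W).$$
Each unit has at most one parent, so $\|W'\|_\infty\le6w$. Thus
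$$\|\mathcal T(Z)\|_{\max}\le(12w+36w^2)\gamma+(1+6w)^2\delta\gamma/4\le\delta\gamma .$$
By Brouwer's theorem, $\mathcal T$ has a fixed point. At that point,
$$\Phi^{-1}(\Psi-\Psi_0)\Phi^{-1}=(I-W)'(Z-\xi)(I-W)=-\xi-r(\Psi),$$
which is the equation $g(\Psi)+\xi=0$. ∎

By (A.2), the gradient of the Gaussian loss satisfies (A.10) on the event of Lemma A.1. It remains to rule out a second, more accurate stationary point. Convexity is not available when $p>n$, and a competitor need not have bounded row sums.

**Lemma A.4.** *On the event of Lemma A.1, let $\Psi^\star$ be given by Lemma A.3 for the Gaussian loss. If $\Psi$ is symmetric and $0<\|\Psi-\Psi^\star\|_s\le(C_0+1)\eta$, then*
$$\langle g(\Psi)+\xi,\ \Psi-\Psi^\star\rangle>0\qquad\text{for every }\xi\in\partial\mathrm{Pen}(\Psi).$$

*Proof.* Put $D=\Psi-\Psi^\star$. We may assume that $1/p\le a$. By (2.2) and Lemma A.2(a),
$$\langle\xi-\xi^\star,D\rangle\ge\frac\gamma2\|D_{\mathcal S^c}\|_1-\mu\|D\|_F^2.\tag{A.11}$$

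*Step 1: reduction to a quadratic form.* Let $\Omega=(\tilde\Lambda\tilde\Lambda'+\Psi^\star)^{-1}$ and $A=\Omega^{1/2}D\Omega^{1/2}$. Then $\|A\|_s\lesssim a$, and
$$(\tilde\Lambda\tilde\Lambda'+\Psi)^{-1}=\Omega^{1/2}(I+A)^{-1}\Omega^{1/2}.$$
Substituting in the definition of $g$ gives
$$\langle g(\Psi)-g(\Psi^\star),D\rangle=\big\langle\Omega^{1/2}\hat S\Omega^{1/2},\,A^2(2I+A)(I+A)^{-2}\big\rangle-\operatorname{tr}\{A^2(I+A)^{-1}\}.$$
Since $\hat S\succeq0$ and $a$ is small,
$$\langle g(\Psi)-g(\Psi^\star),D\rangle\ge1.9\,\langle\Omega\hat S\Omega,D\Omega D\rangle-1.1\operatorname{tr}(\Omega D\Omega D).\tag{A.12}$$

*Step 2: an approximate square root of $\Omega$.* Let $P$ be the orthogonal projection on the column space of $\bar\Lambda=(I-W)\tilde\Lambda$, and put $R=(I-W)'(I-P)$. By pervasiveness and (A.1), $\|P\|_{\max}\lesssim1/p$. Hence $R$ has bounded absolute row and column sums. Moreover,
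$$(\tilde\Lambda\tilde\Lambda'+\Phi)^{-1}=(I-W)'(I+\bar\Lambda\bar\Lambda')^{-1}(I-W),$$
$$0\preceq(I+\bar\Lambda\bar\Lambda')^{-1}-(I-P)\preceq(C'/p)I .$$
Since $\|\Psi^\star-\Phi\|_s\lesssim a$, we obtain
$$\Omega\succeq(1-C'a)RR',\qquad\|\Omega-RR'\|_s+\|\Omega\Psi_0\Omega-RR'\|_s\lesssim a.\tag{A.13}$$
For the last bound we used (A.1) and the identity
$$\Omega\Psi_0\Omega=\Omega-\Omega\tilde\Lambda\tilde\Lambda'\Omega+\Omega(\Psi_0-\Psi^\star)\Omega .$$

*Step 3: a bound on remainders.* For a matrix $N$ with columns $N_l$, put $\mathcal N(N)=\sum_l\|N_l\|_1\|N_l\|_2$. Suppose that $L_1$ and $L_2$ have bounded absolute row and column sums. Then
$$\mathcal N(L_1DL_2)\lesssim\mathcal R:=\sqrt k\,\|D\|_F^2+\eta\|D_{\mathcal S^c}\|_1.\tag{A.14}$$
Indeed, for $N=L_1DL_2$,
$$\|N_l\|_1\lesssim\sum_i|(L_2)_{il}|\big(\sqrt k\,\|D_i\|_2+\|(D_{\mathcal S^c})_i\|_1\big).$$
Multiply by $\|N_l\|_2$ and sum over $l$. For the first term, the matrix of absolute values of $L_2$ has bounded spectral norm and $\|N\|_F\lesssim\|D\|_F$. For the second, $\|N_l\|_2\le\|N\|_s\lesssim\eta$.

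*Step 4: conclusion.* Apply (A.3), with $\Psi^\star$ in place of $\Psi$, to each column of $DR$. With (A.13) and (A.14), this gives
$$\langle\Omega\hat S\Omega,D\Omega D\rangle\ge0.9\|R'DR\|_F^2-C'a\|D\|_F^2-C'\rho\mathcal R .$$
By (A.13), we also have
$$\operatorname{tr}(\Omega D\Omega D)\le\|R'DR\|_F^2+C'a\|D\|_F^2 .$$

Put $\bar D=(I-W)D(I-W)'$, so that $\|\bar D\|_F\ge\|D\|_F/M_0$. For any vector $u$,
$$\|Pu\|_2^2\le\|Pu\|_2\|u\|_2\lesssim p^{-1/2}\|u\|_1\|u\|_2 .$$
Therefore, by (A.14),
$$\|R'DR\|_F^2=\|(I-P)\bar D(I-P)\|_F^2\ge\|\bar D\|_F^2-2\|P\bar D\|_F^2\ge M_0^{-2}\|D\|_F^2-C'\rho\mathcal R .$$

Since $1.9\times0.9-1.1>1/2$ and $g(\Psi^\star)+\xi^\star=0$, inequalities (A.11) and (A.12) yield
$$\langle g(\Psi)+\xi,D\rangle\ge\Big(\frac1{2M_0^2}-\mu-C'a-C'\rho\sqrt k\Big)\|D\|_F^2+\Big(\frac\gamma2-C'\rho\eta\Big)\|D_{\mathcal S^c}\|_1 .$$
By (A.5) and $\tau\le\gamma/C$,
$$\rho\sqrt k\lesssim\sqrt\gamma+p^{-1/4},\qquad\rho\eta\le\gamma/C+\gamma/\sqrt J .$$
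Both coefficients are thus positive when $a$ and $c$ are small and $p\ge C$ with $C$ large. ∎

### A.2. Proofs

**Proof of Theorem 3.1.** Work on the event of Lemma A.1 and put $\Delta=\hat\Psi-\Psi_0$. By stationarity and (A.2), for large $C$,
$$\|\hat\Psi^{-1}\Delta\hat\Psi^{-1}+\xi\|_{\max}\le\gamma/2.\tag{A.15}$$
Since $\|\xi\|_{\max}\le\gamma$ and $\|\hat\Psi\|_\infty\le M$, this gives $\|\Delta\|_{\max}\le2M^2\gamma$.

Now take the inner product of the matrix in (A.15) with $\Delta$. We have
$$\langle\hat\Psi^{-1}\Delta\hat\Psi^{-1},\Delta\rangle\ge\|\hat\Psi\|_s^{-2}\|\Delta\|_F^2,$$
and, by (2.2),
$$\langle\xi,\Delta\rangle\ge\gamma\|\Delta_{\mathcal A^c}\|_1-\gamma\|\Delta_{\mathcal A}\|_1-\mu\|\Delta\|_F^2 .$$
If $\mu\|\hat\Psi\|_s^2\le1/2$, it follows that
$$\frac1{2M^2}\|\Delta\|_F^2+\frac\gamma2\|\Delta_{\mathcal A^c}\|_1\le\frac{3\gamma}2\|\Delta_{\mathcal A}\|_1\le\frac{3\gamma}2\sqrt{k_0}\,\|\Delta\|_F .$$
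Hence $\|\Delta\|_F\le3M^2\gamma\sqrt{k_0}$ and $\|\Delta\|_1\le4\|\Delta_{\mathcal A}\|_1\le12M^2\gamma k_0$. ∎

**Proof of Theorem 4.1.** *The case $\mu\le\mu_0$.* Take $\Psi_0$ from (4.3) and work on the event of Lemma A.1. This event does not depend on $\gamma$, the penalty or the first step. Let $\Psi^\star$ be given by Lemma A.3. Then $\mu\|\Psi^\star\|_s^2\le4\mu_0M_0^2\le1/2$.

Along any segment that starts at $\Psi^\star$ and stays in the ball of Lemma A.4, the criterion is Lipschitz and has positive derivative almost everywhere. So $\Psi^\star$ is a strict local minimiser.

Since $C/p\le\gamma\le a/(4b)$, some $j\in[J]$ has $t_j\in[2\gamma,4\gamma]$, and $H_j\ge1$ for large $p$. Let $I_1$ and $I_2$ be the coordinates of the left and right units of height $H_j$ in this cascade. Each set has $2b^{H_j}$ elements, and $\Psi_0$ vanishes on $I_1\times I_2$. By (P4) and Lemma A.2(b), all entries of $\Psi^\star$ on $I_1\times I_2$ are at least $\gamma/2$. Therefore
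$$\|\Psi^\star-\Psi_0\|_s\ge\gamma b^{H_j}.$$

One of the two conditions in (4.2) fails at $H_j+1$. If it is the first, then $b^{H_j}\ge a/(4b\gamma)$. If it is the second, then $b^2B\le b^{2+\kappa}$ gives, for large $p$,
$$b^{H_j}\ge b^{-1}\{p/(8J)\}^{1/(2+\kappa)}\ge p^{1/2-\kappa}.$$
This proves (ii), and shows that $\Psi^\star$ satisfies (4.1).

Suppose that a stationary point $\hat\Psi$ violates (4.1). For small $c$ and large $p$, we then have $\|\hat\Psi-\Psi_0\|_s\le\eta$. Hence $\|\hat\Psi-\Psi^\star\|_s\le(C_0+1)\eta$, and Lemma A.4 forces $\hat\Psi=\Psi^\star$. This is a contradiction.

*General $\mu$.* Let $\lambda=(\mu_0/\mu)^{1/2}<1$, and take $\lambda(\Phi+T)$ as the true matrix. Divide the observations and loadings by $\sqrt\lambda$, and all covariance matrices by $\lambda$.

The loss changes only by an additive constant. The penalty becomes $\theta\mapsto\mathrm{pen}(\gamma,\lambda\theta)$. It satisfies Assumption 4 with parameters $\lambda\gamma$ and $\lambda^2\mu=\mu_0$, and the condition on the weights persists because $\lambda\le1$. The other assumptions hold with $K/\lambda$ in place of $K$. The first case therefore applies, with $M=2M_0/\lambda$ and adjusted $c,C$.

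*Joint stationary points.* The constant $M$ does not depend on $K$, so we may enlarge $K$ until $K\ge2M$. We may also take $c\le1/(2M)$. Suppose that a joint stationary point with pervasive $\hat\Lambda$ violates (4.1). Then the eigenvalues of $\hat\Psi$ lie in $[1/(2M),2M]$. So $\hat\Lambda$ satisfies Assumption 5 with $\tilde\Psi=\hat\Psi$, and $\hat\Psi$ is a stationary point for this first step. This contradicts the bound already proved, which holds simultaneously for all first steps. ∎

**Proof of Corollary 5.1.** Take $\Theta_0=\Phi+T$. The gradient of the loss is
$$g(\Theta)=\hat S-\Theta^{-1}=(\hat S-\Theta_0^{-1})+\Theta_0^{-1}(\Theta-\Theta_0)\Theta^{-1}.$$
By Bernstein's inequality, $\|\hat S-\Theta_0^{-1}\|_{\max}\lesssim\tau$ with probability at least $1-C/p$. For $\Theta\in\Gamma(2M_0)$,
$$\|\Theta_0^{-1}-\Phi^{-1}\|_\infty\lesssim a,\qquad\|\Theta^{-1}-\Phi^{-1}\|_\infty\lesssim\|\Theta-\Phi\|_\infty .$$
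Thus $g$ satisfies (A.10), and Lemma A.3 gives a stationary point $\Theta^\star$ with property (b) of Lemma A.2. The criterion is strictly convex, so $\Theta^\star=\hat\Theta$. As in the proof of Theorem 4.1,
$$\|\hat\Theta-\Theta_0\|_s\ge\gamma b^{H_j}\ge c\min\{1,\gamma p^{1/2-\kappa}\}.\qquad∎$$
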